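\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{as}{Assumption}
\newtheorem{example}{Example}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tS}{\mathsf{S}}
\newcommand{\tBS}{\mathsf{BS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\W}{\mathbf{W}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ai}{Ai}

\title{Minimax Designs for the Launch Effect in Two-Sided Marketplaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The launch effect is the change in the average outcome of a marketplace when every buyer-seller pair is treated instead of none. Simple multiple randomization designs do not identify it, even under local interference. We determine how well it can be estimated, over all designs and all estimators. With $I$ buyers, $J\le I$ sellers and outcomes of smoothness $s$ in the treated fractions, the minimax mean squared error has order $J^{-1}+I^{-2s/(2s+1)}$, while simple designs cannot go below $J^{-2/3}$. The rate is attained by overlaying a small buyer experiment on a seller experiment. When $I\gg J^{1+1/(2s)}$, the regression-adjusted overlay is as efficient as if there were no buyer-side interference. For Lipschitz outcomes we obtain exact constants. At every ratio $I/J$, the overlay has the smallest margin of error among designs with fixed exposure counts, and among all designs as the confidence level tends to one. Under squared error with $I^{2/3}\ll J\ll I$, every design with fixed counts is beaten by drawing the size of the buyer experiment at random. A random size can also make the bias negligible at no cost in rate. The optimal distribution of that size, and the resulting variance, are given by the Airy function.
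\end{abstract}

\section{Introduction}

Multiple randomization designs (MRDs) assign treatment to buyer-seller pairs, so that spillovers through both sides of a market can be measured \cite{bajari,johari,masoero}. The simplest of them now has a detailed theory. In particular, Sudijono et al.\ \cite{sudijono} derive its optimal regression adjustments, in response to its low power when one side of the market is small. That theory takes the design as given, and its estimands describe a partly treated market. A platform deciding on a launch needs a different number, the effect of treating the whole market. This paper asks how precisely one experiment can estimate that number, and which experiment should be run. We answer both questions in the finite population model of \cite{masoero,sudijono}.

\subsection{Background}

There are $I$ buyers and $J$ sellers. An assignment is a matrix $\W\in\{0,1\}^{I\times J}$. The \textit{exposures} of buyer $i$ and seller $j$ are the treated fractions $r_i=J^{-1}\sum_jW_{ij}$ and $c_j=I^{-1}\sum_iW_{ij}$.

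\begin{definition}[Local Interference \cite{bajari,masoero}]
Local interference holds if there are fixed functions $y_{ij}:\{0,1\}\times[0,1]^2\to\mathbb R$ such that the outcome of pair $(i,j)$ under $\W$ is $y_{ij}(W_{ij},r_i,c_j)$.
\end{definition}

A \textit{simple} MRD (SMRD) samples $I_T$ buyers and $J_T$ sellers, and treats a pair when both of its members are sampled.

\paragraph{Estimands.} We study the two launch means and the \textit{launch effect}, also called the global treatment effect:
\[
\mu_w:=\frac1{IJ}\sum_{i,j}y_{ij}(w,w,w)\quad(w=0,1),\qquad \tau:=\mu_1-\mu_0 .
\]
The total effect of \cite{masoero,sudijono} has $y_{ij}(1,J_T/J,I_T/I)$ in place of $y_{ij}(1,1,1)$. It differs from $\tau$ by the spillovers that the experiment did not produce.

\subsection{Motivation: a conflict between rows and columns}

Observing any $y_{ij}(1,1,1)$ requires a fully treated row. Observing any $y_{i'j'}(0,0,0)$ requires a fully untreated column. Every row meets every column, so no assignment reveals both. One can only approach the two target exposures, and must decide which side of the market bears the error.

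In an SMRD, the treated pairs approach their target only if the control groups on \textit{both} sides shrink. The smaller side then runs out of controls. Consider instead
\begin{equation}\label{eq:matrix}
\W=\begin{bmatrix}
\boxed{1}&\boxed{1}&\boxed{1}&1&1&1\\
0&0&0&\boxed{0}&\boxed{0}&\boxed{0}\\
1&1&1&0&0&0\\
1&1&1&0&0&0\\
1&1&1&0&0&0
\end{bmatrix}.
\end{equation}
This is a balanced seller experiment, except that $k$ buyers are treated everywhere and $k$ buyers nowhere (here $k=1$). In the two boxed blocks the buyer exposure is on target, and the seller exposure misses it by $k/I$. For Lipschitz outcomes, the difference of the block means has bias $O(k/I)$ and variance $O(1/k+1/J)$. Taking $k\asymp I^{2/3}$ gives mean squared error $O(J^{-1}+I^{-2/3})$. The cost of the conflict has moved to the larger side.

\subsection{Contributions}

\begin{enumerate}
\item \textit{The minimax rate.} Theorem~\ref{thm:rate} gives the optimal rate over all designs and estimators, for any ratio $I/J$ and any smoothness on each side. In sufficiently imbalanced markets it also gives the constant, which is that of a seller experiment without buyer-side interference.
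\item \textit{The smallest margin of error.} Theorem~\ref{thm:ci} shows that design \eqref{eq:matrix}, with regression adjustment, is optimal for confidence intervals, constant included. This holds among designs with fixed exposure counts, and among all designs at high confidence. The result specifies which side to overlay and how large the overlay should be.
\item \textit{Random exposure counts.} Theorem~\ref{thm:airy} shows that drawing $k$ at random strictly lowers the minimax squared error. It also permits negligible bias at the optimal rate, which fixed counts do not. We find the exact efficiency bound for such estimators over all designs.
\end{enumerate}

Table~\ref{tab} summarizes the squared error results for Lipschitz outcomes. In its middle row, the constant for $\tau$ with no restriction on bias is bracketed but not determined.

\begin{table}[ht]
\centering
\caption{Minimax mean squared error for $\tau$ with Lipschitz outcomes. The scale $\rho\asymp I^{-1/3}$ is defined in Section~\ref{sec:random}.}\label{tab}
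\begin{tabular}{lll}
\toprule
Market & SMRDs & All designs\\
\midrule
$J\ll I^{2/3}$ & $\gtrsim J^{-2/3}$ & $\sim4\sigma_\tS^2/J$\\
$I^{2/3}\ll J\ll I$ & $\gtrsim J^{-2/3}$ & between $3.23\rho^2$ and $4\rho^2$\\
$J\asymp I$ & $\gtrsim I^{-2/3}$ & $\asymp I^{-2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Multiple Randomization Designs.} Estimation, testing and covariate adjustment for SMRDs are developed in \cite{masoero,liu,sudijono,tian}. All of these concern the four exposures that an SMRD creates. Assignments that combine a buyer experiment with a seller experiment, as \eqref{eq:matrix} does, already appear in \cite{bajari}, and \cite{kuriksha} derives edge treatments in a network from a sample of nodes. What is new here about \eqref{eq:matrix} is its optimality. The bias of particular designs for the launch effect is studied in \cite{johari,chawla}, in mean-field models of competition that differ from local interference.

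\paragraph{Minimax Theory for Experiments.} Minimax risks over designs are studied in \cite{kandiros,karwa} for network exposure models, and in \cite{faridani} for spillovers that decay with distance. In our setting the two target exposures can never occur together, so consistent estimation has to rest on smoothness. Polynomial extrapolation in a treated fraction is used in \cite{cortez}. One of our constants, $\kappa_N$, also appears in the second-order minimax theory of experiments without interference \cite{sharp}.

\paragraph{Methods.} Bias-aware intervals and their two-point lower bounds go back to \cite{donoho,armstrong}. There the design is given, whereas our alternatives must defeat every assignment matrix. For that we start from the easy half of the Gale--Ryser theorem \cite{gale,ryser}. Our random-size estimator is a randomized telescoping sum in the sense of \cite{mcleish,rhee}. The use of a random scale against worst-case data is also familiar from selective prediction \cite{qiao}.

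\subsection{Further Setup \& Notation}

A \textit{procedure} consists of a random seed $\Xi$, an assignment $\W=\W(\Xi)$, and an estimator $T$ that is a function of $\Xi$ and the observed outcomes. It may use the covariates and the constants in our assumptions. The seed is the only source of randomness. A design has \textit{fixed counts} if the multisets $\{r_i\}$ and $\{c_j\}$ are not random. SMRDs and completely randomized one-sided experiments have fixed counts.

Limits are taken along any sequence with $\min(I,J)\to\infty$, with the constants in the assumptions held fixed. The symbols $\lesssim$ and $\asymp$ hide factors depending on those constants. We write $\av$ for an average over the indicated indices, $\Phi$ for the standard normal distribution function, and $z_p=\Phi^{-1}(p)$.

Fix a constant $C_0>3$. Buyers and sellers may have covariates $X_i^\tB$ and $X_j^\tS$ of fixed dimension, such as the standardized row and column means of pair-level covariates. On each side we assume $\av X=0$, $\av XX^\top=\mathrm{Id}$ and $\av\|X\|^4\le C_0$. Write
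\begin{equation}\label{eq:anova}
y_{ij}(w,w,w)=\mu_w+X_i^{\tB\top}\beta_w^\tB+X_j^{\tS\top}\beta_w^\tS+e_i^\tB(w)+e_j^\tS(w)+e_{ij}^\tBS(w).
\end{equation}
Here $\beta^\tB_w$ and $e^\tB(w)$ are the least squares slope and residuals of the centered row means on $X^\tB$, and likewise for columns. The matrix $e^\tBS(w)$ has zero row and column means. Equation \eqref{eq:anova} is an identity and imposes no model.

\section{Overlay Designs and Their Regression Adjustments}\label{sec:designs}

\begin{definition}[Overlay Design]
Fix sizes $k_0,k_1$, and integers $n_{w,l}\in[k_{1-w},I-k_w]$ for $w\in\{0,1\}$ and $l=1,\dots,m$. Draw disjoint buyer sets $\cI_0,\cI_1$ of sizes $k_0,k_1$ uniformly at random. Independently, draw disjoint seller sets $\cJ_{w,l}$ of prescribed sizes uniformly at random. Set $W_{ij}=w$ for all $i\in\cI_w$ and all $j$. Complete each column $j\in\cJ_{w,l}$ so that exactly $n_{w,l}$ of its entries equal $1-w$. Any remaining entries are arbitrary.
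\end{definition}

The \textit{transposed} overlay exchanges the roles of buyers and sellers. Define the response curves
\[
g_w(t):=\av_{i,j}\,y_{ij}(w,w,|w-t|),\qquad\text{so that } g_w(0)=\mu_w .
\]
The mean outcome in the block $\cI_w\times\cJ_{w,l}$ is unbiased for $g_w(n_{w,l}/I)$. We adjust it as follows:
\begin{equation}\label{eq:block}
\hat m_{w,l}:=\av_{\cI_w\times\cJ_{w,l}}y_{ij}-\big(\av_{\cI_w}X_i^\tB\big)^\top\hat\beta^\tB-\big(\av_{\cJ_{w,l}}X_j^\tS\big)^\top\hat\beta^\tS .
\end{equation}
The slope $\hat\beta^\tB$ is the empirical covariance over $i\in\cI_w$ between $X_i^\tB$ and the $i$th row mean of the block, projected onto the ball of radius $C_0$. The slope $\hat\beta^\tS$ is defined in the same way from columns. This is an imputation estimator of the kind studied in \cite{sudijono}, with separate slopes for the two sides as in \cite{tian}.

\begin{example}[Basic Overlay]\label{ex:basic}
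Take $m=1$ and $k_0=k_1=n_{0,1}=n_{1,1}=k$. Split the sellers into groups of sizes $\lfloor J/2\rfloor$ and $\lceil J/2\rceil$. This is design \eqref{eq:matrix}, and it has fixed counts. The estimator is $T=\hat m_{1,1}-\hat m_{0,1}$.
\end{example}

\begin{example}[Extrapolated Overlay]\label{ex:extrap}
Fix an integer $K\ge2$. Take $k_0=k_1=n_{w,1}=k$ and $|\cJ_{w,1}|=\lfloor(1-1/K)J/2\rfloor$. For $2\le l\le m$, take $n_{w,l}=(l-1)Kk$ and $|\cJ_{w,l}|=\lfloor J/(2mK)\rfloor$. Let $p_1,\dots,p_m$ be the Lagrange weights that recover the value at $0$ of a polynomial of degree below $m$ from its values at $1,K,2K,\dots,(m-1)K$. The estimator is $T=\sum_lp_l(\hat m_{1,l}-\hat m_{0,l})$.
\end{example}

\begin{example}[Random-Size Overlay]\label{ex:random}
Fix a scale $h>0$, numbers $0<x_0<R$, a positive continuous function $\omega$, and an integer $N$. Put $\eta=(R-x_0)/N$, $x_l=x_0+l\eta$ and $n_l=\lceil x_lhI\rceil$. Let $\omega_l=\omega(x_l)/\eta$ for $l<N$, and $\omega_N=0$. Draw independent levels $\iota_0,\iota_1\in\{0,\dots,N\}$ with
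\[
\Prob(\iota_w>l\mid\iota_w\ge l)=\frac{\omega_l}{1+\omega_l}.
\]
Run the overlay with $k_w=n_{\iota_w}$, $m=2$, and four seller groups of size $\lfloor J/4\rfloor$. Writing $l=\iota_{1-w}$, take $n_{w,1}=n_l$ and $n_{w,2}=n_{l+1}$, and set
\[
\hat\mu_w=\hat m_{w,1}+\omega_l(\hat m_{w,1}-\hat m_{w,2}),\qquad T=\hat\mu_1-\hat\mu_0 .
\]
Each run measures the slope of $g_w$ at one random point. Averaged over the design, these slopes telescope.
\end{example}

\section{Asymptotic Theory}\label{sec:theory}

For $s>0$ and $m=\lceil s\rceil$, let $\mathcal H(s,L)$ be the set of functions $f$ on $[0,1]$ with $|f^{(l)}|\le L$ for $1\le l<m$ and $|f^{(m-1)}(t)-f^{(m-1)}(t')|\le L|t-t'|^{s-m+1}$. Thus $\mathcal H(1,L)$ is the set of $L$-Lipschitz functions. Let $\mathcal H(0,L)$ be the set of functions with oscillation at most $L$.

\begin{as}[Smooth Spillovers]\label{as:smooth}
For all $i,j,w$, the function $y_{ij}(w,r,c)$ lies in $\mathcal H(s_\tB,L_\tB)$ as a function of $r$, and in $\mathcal H(s_\tS,L_\tS)$ as a function of $c$.
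\end{as}

\begin{as}[Residual Moments]\label{as:moments}
For $w\in\{0,1\}$ and $\theta\in\{\tB,\tS\}$,
\[
\av e^\theta(w)^2\le\sigma_\theta^2,\qquad \av e^\theta(w)^4\le C_0\sigma_\theta^4,\qquad \av e^\tBS(w)^2\le C_0,\qquad\|\beta_w^\theta\|\le C_0 .
\]
\end{as}

The constants $L_\theta$ and $\sigma_\theta$ are positive. Let $\cF$ be the class of populations satisfying both assumptions. The risk of a procedure is $\cR:=\sup_\cF\E(T-\tau)^2$, and $\cR^*$ is its infimum over all procedures. The three theorems below are proved in the appendix.

\begin{theorem}[Minimax Rate]\label{thm:rate}
Let $s_\tB,s_\tS\ge0$.
\begin{enumerate}
\item[(a)] We have
\[
\cR^*\asymp\frac1I+\frac1J+\min\Big\{I^{-2s_\tS/(2s_\tS+1)},\ J^{-2s_\tB/(2s_\tB+1)}\Big\}.
\]
The extrapolated overlay or its transpose attains this rate.
\item[(b)] If $J=o(I^{2s_\tS/(2s_\tS+1)})$, then $\cR^*=(4\sigma_\tS^2+o(1))/J$.
\item[(c)] Under any SMRD, every estimator has $\cR\gtrsim\min(I,J)^{-2/3}$.
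\end{enumerate}
\end{theorem}

By (a), the launch effect can be estimated consistently if and only if at least one of $s_\tB,s_\tS$ is positive. The lower bound in (b) uses only populations whose outcomes do not depend on $r$. In that regime, buyer-side interference therefore costs nothing to first order. The lower bound in (c) uses only outcomes that are affine in the exposures, a form shared by the creator-advertiser model simulated in \cite{masoero,sudijono}. No covariate adjustment of an SMRD can close the gap, since (c) covers every estimator.

\subsection{The Smallest Margin of Error}

From now on $s_\tB=s_\tS=1$ and $J\le I$. Fix $\alpha\in(0,1/2)$. A sequence of numbers $\ell$ is a \textit{valid margin} for a sequence of procedures if
\[
\limsup\ \sup_\cF\ \max\big\{\Prob(T-\tau>\ell),\ \Prob(T-\tau<-\ell)\big\}\le\alpha .
\]
Then $T\pm\ell$ has asymptotic coverage at least $1-2\alpha$, uniformly over $\cF$. Define
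\begin{equation}\label{eq:U}
\begin{gathered}
\Lambda:=\max\Big\{\frac{I}{\sigma_\tB^2L_\tS},\frac{J}{\sigma_\tS^2L_\tB}\Big\},\qquad V(d):=\frac4{\Lambda d}+\frac{4\sigma_\tS^2}J,\\
U(z):=\min_{d>0}\big\{d+zV(d)^{1/2}\big\}.
\end{gathered}
\end{equation}

\begin{theorem}[Optimal Margin]\label{thm:ci}
Let $z=z_{1-\alpha}$, and let $d$ attain the minimum in \eqref{eq:U}.
\begin{enumerate}
\item[(a)] If the first term attains the maximum in $\Lambda$, then $U(z)$ is a valid margin for the basic overlay with $k=\lceil dI/(2L_\tS)\rceil$. Otherwise it is a valid margin for the transposed basic overlay with $k=\lceil dJ/(2L_\tB)\rceil$.
\item[(b)] Let $\ell$ be a valid margin for any sequence of procedures. If the designs have fixed counts, or if $J=o(I^{2/3})$, then $\liminf\ell/U(z)\ge1$.
\item[(c)] For arbitrary designs, and every integer $K\ge2$ with $K^2\alpha<1/2$,
\[
\liminf\frac{\ell}{U(z)}\ge\Big(1-\frac1K\Big)\frac{z_{1-K^2\alpha}}{z_{1-\alpha}} .
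\]
The supremum of the right side over $K$ tends to $1$ as $\alpha\to0$.
\end{enumerate}
\end{theorem}

When $J\ll I^{2/3}$ we have $U(z)\sim2z\sigma_\tS/\sqrt J$, and when $J\gg I^{2/3}$ we have $U(z)\sim3(z^2/\Lambda)^{1/3}$. Even when $I=J$, it is optimal to put the whole exposure error on one side. The choice of side and the size $k$ depend on the \textit{residual} variances, so covariates affect the design as well as the analysis.

\subsection{Random Exposure Counts}\label{sec:random}

Suppose now that $I^{2/3}\ll J\ll I$. The natural scales of the error and of the overlay fraction are
\[
\rho:=(\sigma_\tB^2L_\tS/I)^{1/3},\qquad h:=\rho/L_\tS,\qquad\text{which satisfy }\rho^2=\sigma_\tB^2/(hI).
\]
We say that the bias is \textit{negligible} if $\sup_\cF|\E T-\tau|=o(\rho)$. Let $a_1$ and $a_1'$ be the largest zeros of the Airy function $\Ai$ and of $\Ai'$, and put
\[
\kappa_D:=-4^{1/3}a_1=3.7115\ldots,\qquad\kappa_N:=-4^{1/3}a_1'=1.6172\ldots
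\]

\begin{theorem}[Airy Constants]\label{thm:airy}
Suppose $I^{2/3}\ll J\ll I$.
\begin{enumerate}
\item[(a)] Every sequence of procedures with negligible bias has $\liminf\cR/\rho^2\ge2\kappa_D$. A sequence of random-size overlays has negligible bias and $\cR/\rho^2\to2\kappa_D$.
\item[(b)] For the two launch means, the minimax value of $\sum_w\E(\hat\mu_w-\mu_w)^2$ over all designs and estimators is $(2\kappa_N+o(1))\rho^2$. For their difference,
\[
2\kappa_N\le\liminf\cR^*/\rho^2\le\limsup\cR^*/\rho^2\le2\kappa_N+2\kappa_N^{-2}<4 .
\]
\item[(c)] Among designs with fixed counts, the minimax risk for $\tau$ is $(3\cdot2^{2/3}+o(1))\rho^2\approx4.76\rho^2$. No sequence of procedures with fixed counts has both negligible bias and $\cR=O(\rho^2)$.
\end{enumerate}
\end{theorem}

In the usual nonparametric problems, a rate-optimal estimator of a function value must have bias comparable to its standard deviation \cite{low}. Part (c) is a statement of this kind. Part (a) shows that an experimenter can escape it by randomizing the size of the experiment.

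The optimal size distribution is explicit. For $t>-\kappa_D$ let
\begin{equation}\label{eq:airy}
\phi(t):=\Ai(4^{-1/3}t),\qquad x(t):=\frac{\phi(t)^2}{\int_t^\infty\phi^2},\qquad u(t):=-\frac{2\phi'(t)}{\phi(t)},\qquad\omega(x(t)):=x(t)-u(t).
\end{equation}
We use this $\omega$ in Example~\ref{ex:random}, with $x_0=x(t_0)$. In the limit of a fine grid and large $R$, each buyer group has size $x(t)hI$, where $t$ is drawn from the density proportional to $\phi^2$ on $(t_0,\infty)$. Part (a) lets $t_0\downarrow-\kappa_D$, and part (b) takes $t_0=-\kappa_N$.

\subsection{The Conflict Inequality}

The nonparametric lower bounds use only one property of assignment matrices. It is a weighted form of the Gale--Ryser condition.

\begin{lemma}\label{lem:conflict}
Fix $\W$ and $w\in\{0,1\}$. Put $\varepsilon_i=|r_i-w|$ and $\delta_j=|c_j-(1-w)|$. For all weights $u\in[0,1]^I$ and $v\in[0,1]^J$,
\[
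(\av_iu_i)(\av_jv_j)\le\av_i(u_i\varepsilon_i)+\av_j(v_j\delta_j).
\]
\end{lemma}
\begin{proof}
Average the inequality $u_iv_j\le u_i\mathbf 1\{W_{ij}\ne w\}+v_j\mathbf 1\{W_{ij}=w\}$ over all pairs.
\end{proof}

So a design with many buyers near one launch state has few sellers near the other. For Theorem~\ref{thm:rate} we hide a spillover on whichever side is scarce. For Theorem~\ref{thm:ci} we divide it between the two sides in a proportion that loses no constant. For Theorem~\ref{thm:airy} we use a random response curve whose slope changes sign at a rate chosen to make all overlay sizes above $x_0hI$ equally poor.

\section{Discussion}

Under local interference, the choice of design decides the rate at which a launch can be evaluated. An SMRD remains a natural way to separate direct effects from spillovers. For the launch effect in a market with many more buyers than sellers, one should randomize the sellers and overlay a small buyer experiment.

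\subsection{Directions for Future Research}

\paragraph{Remaining Constants.} We have not found the limit of $\cR^*/\rho^2$ in Theorem~\ref{thm:airy}(b). Our prior treats the two launch states independently, and so does not exploit the fact that their biases can add. The squared error constants for $J\asymp I^{2/3}$ and $J\asymp I$ are also open.

\paragraph{Practical Use.} Our designs and margins take the constants of $\cF$ as known, and our results are asymptotic. Adaptation to unknown smoothness and finite-sample performance remain to be studied. Spillovers that pass through market-wide prices lie outside local interference and are not covered.

\appendix

\section{Expansion of Adjusted Block Means}

Let $e,e'\in\mathbb R^I$ be centered, and let $\cI,\cI'$ be disjoint uniformly random sets with $|\cI|=k$. The standard sampling formulas are
\begin{equation}\label{eq:srs}
\E(\av_\cI e)^2=\frac{I-k}{k(I-1)}\av e^2\le\frac{\av e^2}k,\qquad\E\big[\av_\cI e\cdot\av_{\cI'}e'\big]=-\frac{\av(ee')}{I-1}.
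\end{equation}
Next, consider the mean of a matrix over $k$ random rows and $k'$ independently drawn random columns. By the variance formula of \cite{masoero}, restated in \cite[Appendix A]{sudijono}, its variance is at most
\begin{equation}\label{eq:var}
\nu^\tB/k+\nu^\tS/k'+\nu^\tBS/(kk').
\end{equation}
Here $\nu^\tB,\nu^\tS,\nu^\tBS$ are the mean squares of the centered row means, the centered column means, and the doubly centered matrix.

\begin{lemma}\label{lem:block}
In an overlay design, let $k=|\cI_w|$, $k'=|\cJ_{w,l}|$ and $t=n_{w,l}/I$. Write
\[
\hat m_{w,l}=g_w(t)+\av_{\cI_w}e^\tB_i(w)+\av_{\cJ_{w,l}}e^\tS_j(w)+\mathrm{Rem}.
\]
Uniformly over $\cF$, $\E\,\mathrm{Rem}^2\lesssim1/k+1/k'$. If $s_\tS>0$, $t\to0$ and $k,k'\to\infty$, then $\E\,\mathrm{Rem}^2=o(1/k+1/k')$ uniformly over $\cF$.
\end{lemma}
\begin{proof}
Let $f_{ij}=y_{ij}(w,w,|w-t|)-y_{ij}(w,w,w)$. Then $|f_{ij}|\le\epsilon:=L_\tS t^{\min(s_\tS,1)}$. By \eqref{eq:anova} and \eqref{eq:block}, the remainder is the sum of four terms:
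\[
\av_{\rm block}f-\av f,\qquad\av_{\rm block}e^\tBS(w),\qquad(\av_{\cI_w}X^\tB)^\top(\beta_w^\tB-\hat\beta^\tB),
\]
and the seller analogue of the third. By \eqref{eq:var}, the first two have mean squares at most $2\epsilon^2(1/k+1/k')$ and $C_0/(kk')$.

A convex function of a sample mean has no larger expectation without replacement than with replacement \cite[Theorem 4]{hoeffding}. Hence $\E\|\av_{\cI_w}X^\tB\|^4\lesssim k^{-2}$. By Cauchy--Schwarz, the third term has mean square $\lesssim k^{-1}(\E\|\hat\beta^\tB-\beta_w^\tB\|^4)^{1/2}$. Since $\|\hat\beta^\tB-\beta^\tB_w\|\le2C_0$, and sellers are handled identically, the first claim follows.

For the second claim it suffices to show that $\hat\beta^\tB-\beta_w^\tB\to0$ in probability, uniformly. Up to a term that does not depend on $i$, the $i$th row mean of the block is $X_i^{\tB\top}\beta_w^\tB+e_i^\tB(w)+q_i$, where $q_i=\av_{j\in\cJ_{w,l}}(e^\tBS_{ij}(w)+f_{ij})$. By \eqref{eq:srs}, $\E\av_{\cI_w}q_i^2\le2C_0/k'+2\epsilon^2\to0$. So the empirical covariance of $X_i^\tB$ with $q_i$ tends to zero. By \eqref{eq:srs} and the fourth moment bounds, its empirical covariance with $X_i^{\tB\top}\beta_w^\tB+e_i^\tB(w)$ is $\beta_w^\tB+O_p(k^{-1/2})$. Projection onto a ball containing $\beta_w^\tB$ cannot increase the error.
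\end{proof}

\section{Tools for Lower Bounds}

Let $\tilde\sigma_\tB^2=(1-I^{-1/4})\sigma_\tB^2$ and $\tilde\sigma_\tS^2=(1-J^{-1/4})\sigma_\tS^2$. Draw $A_i^\tB\sim\mathsf N(0,\tilde\sigma_\tB^2)$ and $A_j^\tS\sim\mathsf N(0,\tilde\sigma_\tS^2)$, independently of each other and of $\Xi$. We use populations of the form
\begin{equation}\label{eq:gauss}
y_{ij}(w,r,c)=A_i^\tB+A_j^\tS+F(r)+G(c),\qquad\text{for which }\tau=F(1)-F(0)+G(1)-G(0).
\end{equation}
Whether Assumption~\ref{as:moments} holds does not depend on $(F,G)$, and it holds with probability tending to one. Indeed, $e^\tBS=0$ and $\beta^\tB=O_p(I^{-1/2})$. Also $\av(e^\tB)^2\le\av(A^\tB)^2=\tilde\sigma_\tB^2+O_p(I^{-1/2})$, and $\av(e^\tB)^4\to3\sigma_\tB^4$ in probability. The same is true for sellers.

Every estimator is a function of $\Xi$ and the variables
\begin{equation}\label{eq:data}
A_i^\tB+F(r_i)\quad(i\le I),\qquad A_j^\tS+G(c_j)\quad(j\le J).
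\end{equation}
Given $(\Xi,F,G)$, these are independent normals. We refer to $\Xi$ and \eqref{eq:data} together as the data.

\begin{lemma}[Two Points]\label{lem:two}
Let $F\in\mathcal H(s_\tB,L_\tB)$ and $G\in\mathcal H(s_\tS,L_\tS)$ be nonrandom, with $\theta:=F(1)-F(0)+G(1)-G(0)>0$. Put
\[
D^2:=\sum_iF(r_i)^2/\tilde\sigma_\tB^2+\sum_jG(c_j)^2/\tilde\sigma_\tS^2 .
\]
If $\Prob(D\le z)\ge\pi$, then every estimator satisfies
\[
\sup_\cF\max\{\Prob(T-\tau\ge\theta),\ \Prob(T-\tau\le-\theta)\}\ge\pi\Phi(-z)-o(1).
\]
In particular, $\cR\gtrsim\theta^2$ when $\pi\gtrsim1$ and $z\lesssim1$.
\end{lemma}
\begin{proof}
Let $\Prob_\pm$ correspond to $\pm(F,G)$ in \eqref{eq:gauss}, so that $\tau=\pm\theta$. Given $\Xi$, the two normal laws are at Mahalanobis distance $2D$. The Neyman--Pearson lemma gives $\Prob_+(T\le0\mid\Xi)+\Prob_-(T>0\mid\Xi)\ge2\Phi(-D)$. Average over $\Xi$, and discard the event on which Assumption~\ref{as:moments} fails.
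\end{proof}

\begin{lemma}[Bayes Risk]\label{lem:bayes}
Let $Z$ be a square integrable random vector whose law does not depend on $(I,J)$. Suppose the joint law of $Z$ and the data is within $o(1)$ in total variation of a law $\Prob'$ with the same marginal for $Z$. Suppose also that every estimator has $\E'\|\hat Z-Z\|^2\ge V_0-o(1)$. Then, for all estimators $\hat Z$ and events $E$ with $\Prob(E)\to1$,
\[
\liminf\E\big[\|\hat Z-Z\|^2\mathbf 1_E\big]\ge V_0 .
\]
\end{lemma}
\begin{proof}
Let $\hat Z_K$ be the projection of $\hat Z$ onto the ball of radius $K$. The variable $\|\hat Z_K-Z\|^2\mathbf 1\{\|Z\|\le K\}$ is at most $\|\hat Z-Z\|^2$ and at most $4K^2$. Its expectation therefore changes by $o(1)$ if we drop $\mathbf 1_E$ and pass to $\Prob'$. Under $\Prob'$ that expectation is at least $V_0-o(1)-4\E[\|Z\|^2\mathbf 1\{\|Z\|>K\}]$. Let $K\to\infty$.
\end{proof}

We always take $E$ to be the event that the population lies in $\cF$.

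\section{Proof of Theorem~\ref{thm:rate}}

\paragraph{Upper bounds.} Write $s=s_\tS$. Use Example~\ref{ex:extrap} with $m=\max(\lceil s\rceil,1)$ and $k=\lceil I^{2s/(2s+1)}\rceil$. This is feasible for large $I$, since $k/I\to0$. The curve $g_w$ lies in $\mathcal H(s,L_\tS)$, so it differs from its Taylor polynomial of degree $m-1$ at $0$ by at most $L_\tS t^s$. For fixed $K$ it follows that
\[
\Big|\sum_lp_lg_w(n_{w,l}/I)-\mu_w\Big|\lesssim(k/I)^s .
\]
Lemma~\ref{lem:block} and \eqref{eq:srs} give $\cR\lesssim(k/I)^{2s}+1/k+1/J\lesssim I^{-2s/(2s+1)}+1/J$. The better of this design and its transpose gives the upper bound in (a).

In case (b) we have $s>0$ and $(k/I)^{2s}+1/k=o(1/J)$. Lemma~\ref{lem:block} and the triangle inequality give
\[
\|T-\tau\|_{L^2}\le\sum_{w,l}|p_l|\,\big\|\av_{\cJ_{w,l}}e^\tS(w)\big\|_{L^2}+o(J^{-1/2}).
\]
The Lagrange formula shows that $p_1=1+O(1/K)$, and that $p_l=O(1/K)$ for $l\ge2$. By \eqref{eq:srs}, each term with $l=1$ is at most $(1+O(1/K)+o(1))\sigma_\tS J^{-1/2}$. Each term with $l\ge2$ is $O((KJ)^{-1/2})$. Letting $K\to\infty$ gives $\limsup J\cR^*\le4\sigma_\tS^2$.

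\paragraph{Parametric lower bounds.} Take $F=0$ and $G(c)=J^{-1/2}Z(c-\frac12)$ with $Z\sim\mathsf N(0,M)$. Then $\tau=J^{-1/2}Z$. An affine function with slope at most $L$ in absolute value lies in every $\mathcal H(s,L)$, so $\Prob(E)\to1$. Since $|c_j-\frac12|\le\frac12$, the posterior precision of $Z$ is at most $1/M+1/(4\tilde\sigma_\tS^2)$. Apply Lemma~\ref{lem:bayes} and let $M\to\infty$ to get $\liminf J\cR^*\ge4\sigma_\tS^2$. This proves (b). By symmetry we also have $\cR^*\gtrsim1/I$.

\paragraph{Nonparametric lower bound.} Put
\[
\Delta=\tfrac12\min\big\{I^{-s_\tS/(2s_\tS+1)},J^{-s_\tB/(2s_\tB+1)}\big\},\qquad a=\Delta^{1/s_\tB},\qquad b=\Delta^{1/s_\tS},
\]
with the convention $\Delta^{1/0}=0$. Let $\bar u$ be the fraction of buyers with $1-r_i\le a$, and $\bar v$ the fraction of sellers with $c_j\le b$. Lemma~\ref{lem:conflict} gives $\bar u\bar v\le a\bar u+b\bar v$. Hence $\bar u\le2b$ or $\bar v\le2a$, and one of these two events has probability at least $1/2$.

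Suppose it is the first. Let $\psi:[0,\infty)\to[0,1]$ be smooth, with $\psi(0)=1$ and $\psi=0$ on $[1,\infty)$. Take $G=0$ and $F(r)=\epsilon\Delta\psi((1-r)/a)$, or $F(r)=\epsilon\Delta\mathbf 1\{r=1\}$ if $s_\tB=0$. For a small constant $\epsilon>0$ we have $F\in\mathcal H(s_\tB,L_\tB)$. On the event $\bar u\le2b$ we have $D^2\lesssim I\Delta^2b\le1$. Lemma~\ref{lem:two} gives $\cR\gtrsim\Delta^2$.

If it is the second event, take $F=0$ and $G(c)=-\epsilon\Delta\psi(c/b)$, again replaced by an indicator if $s_\tS=0$. Then $D^2\lesssim J\Delta^2a\le1$ on that event, and the same conclusion follows. This proves (a).

\paragraph{Simple designs.} By symmetry assume $J\le I$. Put $p=I_T/I$ and $q=J_T/J$. Every treated pair has exposures $(r,c)=(q,p)$. For small $\epsilon$, the two populations $y_{ij}(w,r,c)=\pm\epsilon w(r-q+c-p)$ lie in $\cF$, and all their observed outcomes are zero. Hence $\cR\ge\epsilon^2(2-p-q)^2$. This proves (c) when $p<1/2$.

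If $p\ge1/2$, take $F=0$ and $G(c)=\lambda(c/p-1)$ with $\lambda=\epsilon(1+(1-q)J)^{-1/2}$. Only the $(1-q)J$ sellers with $c_j=0$ contribute to $D$, so $D\lesssim1$. Lemma~\ref{lem:two} gives $\cR\gtrsim\lambda^2$. Combining the two bounds,
\[
\cR\gtrsim(1-q)^2+\frac1{1+(1-q)J}\gtrsim J^{-2/3}.
\]
This proves (c). \qed

\section{Proof of Theorem~\ref{thm:ci}}

The next lemma is the sharp form of the conflict between rows and columns.

\begin{lemma}\label{lem:sharp}
Fix $\W$, $w$ and $\Delta>0$, and let $\varepsilon_i,\delta_j$ be as in Lemma~\ref{lem:conflict}. There are $a,b\ge0$, which depend on $\W$ only through the multiset $\{r_i\}$, such that $L_\tB a+L_\tS b=\Delta$ and
\begin{gather}
\av_i(a-\varepsilon_i)_++\av_j(b-\delta_j)_+\le ab,\label{eq:first}\\
\frac{L_\tB^2}{\sigma_\tB^2}\sum_i(a-\varepsilon_i)_+^2+\frac{L_\tS^2}{\sigma_\tS^2}\sum_j(b-\delta_j)_+^2\le\frac4{27}\Lambda\Delta^3.\label{eq:second}
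\end{gather}
\end{lemma}
\begin{proof}
Let $b(a)=(\Delta-L_\tB a)/L_\tS$. Let $a$ be the smallest point of $[0,\Delta/L_\tB]$ with $\av_i\mathbf 1\{\varepsilon_i\le a\}\ge b(a)$, which exists by right continuity. Put $b=b(a)$. By minimality, $\av_i\mathbf 1\{\varepsilon_i<a\}\le b$. So there are weights $u_i\in[0,1]$ with mean $b$ that equal $1$ when $\varepsilon_i<a$ and $0$ when $\varepsilon_i>a$. Let $v_j=\mathbf 1\{\delta_j<b\}$. The left side of \eqref{eq:first} equals
\[
\av_iu_i(a-\varepsilon_i)+\av_jv_j(b-\delta_j)=ab+\big[(\av u)(\av v)-\av(u\varepsilon)-\av(v\delta)\big].
\]
The bracket is nonpositive by Lemma~\ref{lem:conflict}, which proves \eqref{eq:first}.

Now use $(a-\varepsilon_i)_+\le a$ and $(b-\delta_j)_+\le b$, together with $I/\sigma_\tB^2\le\Lambda L_\tS$ and $J/\sigma_\tS^2\le\Lambda L_\tB$. The left side of \eqref{eq:second} is at most
\[
\Lambda L_\tB L_\tS\big[L_\tB a\av_i(a-\varepsilon_i)_++L_\tS b\av_j(b-\delta_j)_+\big]\le\Lambda(L_\tB a)(L_\tS b)\max(L_\tB a,L_\tS b).
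\]
This is at most $\frac4{27}\Lambda\Delta^3$, because $p^2(1-p)\le\frac4{27}$ on $[0,1]$.
\end{proof}

\paragraph{Preliminaries.} Fix any $z>0$, let $d$ attain $U(z)$, and write $V=V(d)$. The first order condition is $\Lambda d^2V^{1/2}=2z$. With $\lambda:=4z\sigma_\tS^2/(JV^{1/2})$, it implies
\begin{equation}\label{eq:dual}
3d+\lambda=U(z),\qquad\Lambda d^3+\frac{J\lambda^2}{4\sigma_\tS^2}=z^2 .
\end{equation}
Indeed, the condition gives $2d=zV^{-1/2}\cdot4/(\Lambda d)$ and $\Lambda d^3=z^2V^{-1}\cdot4/(\Lambda d)$. Since $\Lambda\asymp I$, we obtain $d\lesssim I^{-1/3}$ and $\lambda\lesssim J^{-1/2}$. Evaluating \eqref{eq:U} at $I^{-1/3}$ shows that $U(z)\to0$, so $V\to0$. The first order condition then gives $dI\gg I^{1/2}$.

\paragraph{Part (a).} Suppose the first term attains $\Lambda$. Then $I^{1/2}\ll k\ll I$ and $V\asymp1/k+1/J$. By Lemma~\ref{lem:block}, uniformly over $\cF$,
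\[
T-\tau=\mathrm{Bias}+N^\tB+N^\tS+o_p(V^{1/2}),\qquad|\mathrm{Bias}|\le2L_\tS k/I=d+o(V^{1/2}).
\]
Here $N^\tB=\av_{\cI_1}e^\tB(1)-\av_{\cI_0}e^\tB(0)$, and $N^\tS$ is its seller analogue. They are independent and centered. By \eqref{eq:srs},
\[
\Var N^\tB+\Var N^\tS\le(1+o(1))\big(2\sigma_\tB^2/k+4\sigma_\tS^2/J\big)\le(1+o(1))V .
\]
Take any sequence of populations in $\cF$, and pass to a subsequence on which both ratios $\Var(N^\theta)/V$ converge. If a limit is zero, that term is $o_p(V^{1/2})$.

If a limit is positive, we use \cite[Theorem 4]{liding}. It states that a linear combination of group means in a completely randomized experiment is asymptotically normal if each weighted centered potential outcome, divided by its group size, is uniformly negligible relative to the standard deviation of the combination. The fourth moment bounds give $\max_i|e_i^\tB|/k\lesssim I^{1/4}/k=o(k^{-1/2})$ and $\max_j|e_j^\tS|/J\lesssim J^{-3/4}$, so the condition holds. Thus $(N^\tB+N^\tS)/V^{1/2}$ converges to a centered normal law with variance at most one. Both tail probabilities at $d+zV^{1/2}$ are therefore at most $\alpha+o(1)$.

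If the second term attains $\Lambda$, then $J\asymp I$. The same argument applies to the transpose, with variance bound $4/(\Lambda d)+4\sigma_\tB^2/I$. This is $(1+o(1))V$, because $1/I$ and $1/J$ are both $o(1/(\Lambda d))$.

\paragraph{Part (b).} Fix $0<z'<z_{1-\alpha}$, and let $d,\lambda$ be as in \eqref{eq:dual} for $z'$. Apply Lemma~\ref{lem:sharp} with $\Delta=3d/2$ to obtain $(a_w,b_w)$ for $w=0,1$. With fixed counts, these numbers are not random. Let
\begin{align*}
F(r)&=L_\tB\big[(a_1-(1-r))_+-(a_0-r)_+\big],\\
G(c)&=L_\tS\big[(b_0-(1-c))_+-(b_1-c)_+\big]+\lambda(c-\tfrac12).
\end{align*}
Since $\Delta\to0$, the two bumps in each bracket eventually have disjoint supports. Then $\theta=2\Delta+\lambda=U(z')$.

Expand $D^2$. By \eqref{eq:first}, the cross term between the linear part of $G$ and its bumps is $O(J\lambda d^2)=O(J^{1/2}I^{-2/3})=o(1)$. By \eqref{eq:second} and \eqref{eq:dual},
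\[
D^2\le2\cdot\frac4{27}\Lambda\Delta^3+\frac{J\lambda^2}{4\sigma_\tS^2}+o(1)=z'^2+o(1).
\]
Multiplying $F$ and $G$ by $L_\tS/(L_\tS+\lambda)=1-o(1)$ gives them the required Lipschitz constants. Apply Lemma~\ref{lem:two} with $\pi=1$. Since $\Phi(-z')>\alpha$, a valid margin satisfies $\ell\ge(1-o(1))U(z')$. It is immediate from \eqref{eq:U} that $U(z')\ge(z'/z)U(z)$ for $z=z_{1-\alpha}$. Let $z'\uparrow z$.

If $J=o(I^{2/3})$, then $U(z)\sim2z\sigma_\tS J^{-1/2}$. Take $F=0$ and $G(c)=2z'\sigma_\tS J^{-1/2}(c-\frac12)$. Then $D\le z'+o(1)$ for every assignment, so the same conclusion holds for all designs.

\paragraph{Part (c).} Take $0<z'<z_{1-K^2\alpha}$ and repeat the construction. Now $(a_w,b_w)$ are random. Let $j_w=\min(\lfloor KL_\tB a_w/\Delta\rfloor,K-1)$, and define $a_w',b_w'$ by
\[
L_\tB a_w'=j_w\Delta/K,\qquad L_\tS b_w'=(K-1-j_w)\Delta/K .
\]
Then $a_w'\le a_w$ and $b_w'\le b_w$. Some value of $(j_0,j_1)$ has probability at least $K^{-2}$. Build $F$ and $G$ from the corresponding nonrandom $(a_w',b_w')$. The left sides of \eqref{eq:first} and \eqref{eq:second} are nondecreasing in $a$ and $b$, so $D\le z'+o(1)$ on that event. Also $\theta\ge(1-1/K-o(1))U(z')$. Since $K^{-2}\Phi(-z')>\alpha$, Lemma~\ref{lem:two} gives the bound as before. The last assertion holds because $z_{1-K^2\alpha}/z_{1-\alpha}\to1$ for each fixed $K$. \qed

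\section{Proof of Theorem~\ref{thm:airy}}

\subsection{The Airy Functions}

\begin{lemma}\label{lem:airy}
The function $x(t)$ in \eqref{eq:airy} is an increasing bijection from $(-\kappa_D,\infty)$ to $(0,\infty)$, and $1/x=u^2-t$. As a function of $x$,
\[
0<\omega\le\frac1{2x^2},\qquad\omega'=1-\frac1{2x^2\omega}.
\]
The function $Q(x):=1/x-\omega(x)^2$ satisfies $Q'=-2\omega$ and $Q(0+)=\kappa_D$. At $t=-\kappa_N$ we have $u=0$, $x=1/\kappa_N$ and $Q=\kappa_N-\kappa_N^{-2}$.
\end{lemma}
\begin{proof}
We have $\phi''=t\phi/4$, and $\phi>0$ on $(-\kappa_D,\infty)$. Also $\phi'<0$ on $(-\kappa_N,\infty)$, and $\phi,\phi'$ decay faster than any power at infinity. Let $\Gamma(t)=\int_t^\infty\phi^2$. Differentiation shows that $\Gamma=4\phi'^2-t\phi^2$, which is the identity $1/x=u^2-t$. Direct computation now gives
\[
\frac{du}{dt}=\frac{u^2-t}2=\frac1{2x},\qquad\frac{dx}{dt}=x(x-u).
\]
Since $(\phi^2)'=-u\phi^2$, Fubini's theorem gives
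\[
(x(t)-u(t))\Gamma(t)=\int_t^\infty(u-u(t))\phi^2=\int_t^\infty u'\,\Gamma=\int_t^\infty\frac{\phi^2}{2x^2}.
\]
Hence $x>u$, and $x$ is increasing. The same display then gives $\omega\le1/(2x^2)$. We have $x\to0$ as $t\downarrow-\kappa_D$, and $x>u>\sqrt t$ for $t>0$. So $x$ is a bijection onto $(0,\infty)$.

The ratio of the two derivatives above gives the formula for $\omega'$, and hence for $Q'$. Finally, $Q=-t-x^2+2xu$, and $xu=-2\phi\phi'/\Gamma\to0$ as $t\downarrow-\kappa_D$. The values at $-\kappa_N$ follow from $\phi'(-\kappa_N)=0$.
\end{proof}

\subsection{Upper Bounds}

Use Example~\ref{ex:random} with this $\omega$, and hold $x_0,R,N$ fixed. Write $g_{w,l}=g_w(n_l/I)$. We have $n_l\asymp\rho^{-2}$ and $1/J=o(\rho^2)$. Lemma~\ref{lem:block}, applied conditionally on the levels, gives
\begin{equation}\label{eq:expand}
\hat\mu_w=Y_w+\av_{\cI_w}e^\tB(w)+o_{L^2}(\rho)
\end{equation}
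uniformly over $\cF$. Here $Y_w=g_{w,l}+\omega_l(g_{w,l}-g_{w,l+1})$, evaluated at $l=\iota:=\iota_{1-w}$.

We claim that $\E[Y_w\mid\iota\ge l]=g_{w,l}$. This is clear for $l=N$. Suppose it holds for $l+1$, and condition on $\iota\ge l$. With probability $1/(1+\omega_l)$ we have $\iota=l$, and $Y_w-g_{w,l}=\omega_l(g_{w,l}-g_{w,l+1})$. Otherwise $Y_w-g_{w,l}$ has conditional mean $-(g_{w,l}-g_{w,l+1})$. These two values average to zero, which proves the claim. Their variance is $\omega_l(g_{w,l}-g_{w,l+1})^2$. Iterating the law of total variance gives
\[
\E Y_w=g_{w,0},\qquad\Var Y_w=\sum_{l<N}\Prob(\iota\ge l)\,\omega_l(g_{w,l}-g_{w,l+1})^2 .
\]
The Lipschitz condition gives $|g_{w,0}-\mu_w|\le(x_0+o(1))\rho$ and $|g_{w,l}-g_{w,l+1}|\le(\eta+o(1))\rho$.

Given the levels, the buyer terms in \eqref{eq:expand} are centered. By \eqref{eq:srs}, their variances are at most $\rho^2/x_{\iota_w}$ and their covariance is $O(1/I)=o(\rho^2)$. Also $Y_0$ and $Y_1$ are independent. So each $\hat\mu_w$ has bias at most $(x_0+o(1))\rho$, the covariance of $\hat\mu_0$ and $\hat\mu_1$ is $o(\rho^2)$, and
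\[
\Var(\hat\mu_w)/\rho^2\le C_N+o(1),\qquad C_N:=\sum_{l<N}\Prob(\iota\ge l)\,\omega(x_l)\eta+\E[1/x_\iota].
\]
Let $S(x)=\exp(-\int_{x_0}^x1/\omega)$. As $N\to\infty$, $\Prob(\iota\ge l)-S(x_l)\to0$ uniformly in $l$. Moreover $\Prob(\iota=l)=\Prob(\iota\ge l)\eta/(\eta+\omega(x_l))$ for $l<N$. Therefore
\[
C_N\to\int_{x_0}^RS\Big(\omega+\frac1{x\omega}\Big)dx+\frac{S(R)}R=Q(x_0)+S(R)\omega(R)^2 .
\]
The equality holds because $(SQ)'=-S(\omega+1/(x\omega))$ by Lemma~\ref{lem:airy}. The last term vanishes as $R\to\infty$.

Letting $N$ and $R$ grow slowly enough, we obtain procedures with bias at most $(2x_0+o(1))\rho$ and
\[
\sup_\cF\sum_w\E(\hat\mu_w-\mu_w)^2\le(2x_0^2+2Q(x_0)+o(1))\rho^2,\qquad\cR\le(4x_0^2+2Q(x_0)+o(1))\rho^2 .
\]
Letting $x_0\to0$ slowly gives the upper bound in (a). Taking $x_0=1/\kappa_N$ gives both upper bounds in (b).

For (c), use the basic overlay with $k=\lceil xhI\rceil$. By Lemma~\ref{lem:block} its risk is at most $(4x^2+2/x+o(1))\rho^2$. At $x=2^{-2/3}$ the constant is $3\cdot2^{2/3}$.

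\subsection{Lower Bounds}

\paragraph{Step 1: a reduction for arbitrary designs.} Fix $M>0$ and $R>\eta>0$. Put $a=h(I/J)^{1/2}$. Then
\[
a\to0,\qquad\rho/a\to0,\qquad Ja\rho^2=\sigma_\tB^2(J/I)^{1/2}\to0 .
\]
For $w\in\{0,1\}$ define the following functions of the assignment:
\[
\chi_w:=\frac{\#\{i:|r_i-w|<a\}}{hI},\qquad\xi_w:=(\min(\chi_w,R)-\eta)_+ .
\]
We claim that
\begin{equation}\label{eq:few}
\#\{j:|c_j-(1-w)|<h\xi_w\}\le JaR/\eta .
\end{equation}
This is trivial if $\xi_w=0$. Otherwise, in Lemma~\ref{lem:conflict} give the buyers counted by $\chi_w$ a common weight, and the others weight zero, so that the mean weight is $h(\xi_w+\eta)$. Let $v$ be the indicator of the sellers in \eqref{eq:few}, with mean $\bar v$. The lemma gives $(\xi_w+\eta)\bar v\le a(\xi_w+\eta)+\xi_w\bar v$. Hence $\eta\bar v\le aR$, as claimed.

Let $\vartheta_0,\vartheta_1$ be independent $\mathsf N(0,M)$. Independently, let $(\gamma_0,\gamma_1)$ be a random pair of $1$-Lipschitz functions on $[0,\infty)$ that vanish on $[R,\infty)$, with a law that does not depend on $(I,J)$. In \eqref{eq:gauss} take
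\[
F(r)=\rho\sum_w\vartheta_w\big(1-|r-w|/a\big)_+,\qquad G(c)=\rho\sum_w\gamma_w\big(|c-w|/h\big).
\]
For large $I$, the two terms in each sum have disjoint supports. So $G$ is $L_\tS$-Lipschitz, and $F$ is $L_\tB$-Lipschitz with probability tending to one. Thus $\Prob(E)\to1$. With $\theta_w:=\vartheta_w+\gamma_w(0)$, we have
\begin{equation}\label{eq:target}
\tau=\rho(\theta_1-\theta_0),\qquad\mu_w=\rho\theta_w+\av A^\tB+\av A^\tS=\rho\theta_w+o_{L^2}(\rho).
\end{equation}

Define $\Prob'$ by replacing $\gamma_w(x)$ with $\gamma_w(\max(x,\xi_{1-w}))$ in the data \eqref{eq:data}. By \eqref{eq:few}, this moves at most $2JaR/\eta$ normal means, each by at most $\rho R$. Given $(\Xi,\vartheta,\gamma)$, the Kullback--Leibler divergence is therefore $O(Ja\rho^2)=o(1)$. By Pinsker's inequality, $\Prob'$ is within $o(1)$ of the true joint law in total variation.

Under $\Prob'$, reveal in addition each $\gamma_w$ on $[\xi_{1-w},\infty)$. This can only lower a Bayes risk. The seller data then carry no further information, and the buyer data concern only $\vartheta$. So $\vartheta_0$, $\vartheta_1$ and $\gamma$ are independent in the posterior. The posterior variance of $\vartheta_w$ is at least
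\begin{equation}\label{eq:post}
\Big(\frac1M+\frac{\rho^2hI\chi_w}{\tilde\sigma_\tB^2}\Big)^{-1}\ge\frac{1-o(1)}{1/M+\chi_w}.
\end{equation}

\paragraph{Step 2: a prior that equalizes the overlay sizes.} Fix $t_0>-\kappa_D$, put $x_0=x(t_0)$ and $u_0=u(t_0)$, and take $R>x_0+\eta$. Let $\zeta_0,\zeta_1$ be independent $\{\pm1\}$-valued Markov processes, run downward in $x$. Each starts from a fair sign at $R$, changes sign at rate $1/(4x^2\omega(x)^2)$ on $[x_0,R]$, and is constant on $[0,x_0]$. For $x\le R$ put
\[
\gamma_w(x)=\int_x^R\zeta_w,\qquad\mathcal M_w(x)=\gamma_w(x)+\omega(x)\zeta_w(x).
\]
As $x$ decreases through $[x_0,R]$, the drift of $\mathcal M_w$ is
\[
\zeta_w\Big(1-\omega'-\frac{2\omega}{4x^2\omega^2}\Big)=0
\]
by Lemma~\ref{lem:airy}. So $\mathcal M_w$ is a bounded martingale on this interval. Its jumps have size $2\omega$, so its predictable quadratic variation grows at rate $1/x^2$. Therefore
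\[
\E\Var\big(\mathcal M_w(x_0)\mid\zeta_w\text{ on }[\xi,R]\big)=(1/x_0-1/\xi)_+\qquad(0\le\xi\le R).
\]
Since $\gamma_w(0)=\gamma_w(x_0)+x_0\zeta_w(x_0)$, we can write
\[
Z_w:=\vartheta_w+\mathcal M_w(x_0)=\theta_w+H_w,\qquad H_w:=-u_0\zeta_w(x_0).
\]
The variables $Z_0$ and $Z_1$ are independent in the posterior of Step 1. By \eqref{eq:post}, the $\Prob'$-Bayes risks for the pair $(Z_0,Z_1)$ and for $Z_1-Z_0$ are both at least
\[
(1-o(1))\sum_w\E\Big[\frac1{1/M+\chi_w}+\Big(\frac1{x_0}-\frac1{\xi_w}\Big)_+\Big].
\]
If $\chi_w\le R$, then $\chi_w\le\max(\xi_w,x_0)+\eta$, so the bracket is at least $1/x_0-(\eta+1/M)/x_0^2$. If $\chi_w>R$, it is at least $1/x_0-1/(R-\eta)$. Hence Lemma~\ref{lem:bayes} applies to both targets and to every design. The constant $V_0$ can be taken arbitrarily close to $2/x_0$ by choosing $M,R$ large and $\eta$ small.

\paragraph{Step 3: parts (a) and (b).} For (b), take $t_0=-\kappa_N$. Then $u_0=0$, so $Z_w=\theta_w$, and $2/x_0=2\kappa_N$. Both lower bounds follow from Lemma~\ref{lem:bayes} and \eqref{eq:target}.

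For (a), let $t_0>-\kappa_D$ be arbitrary. The variable $H:=H_1-H_0$ is bounded, is determined by the prior draw, and has $\E H^2=2u_0^2$. We have $Z_1-Z_0=\tau/\rho+H$. Condition on the prior draw and expand the square. On $E$ the cross term is $o(1)$, because the bias is negligible. Hence
\begin{equation}\label{eq:multiplier}
\E\big[(T/\rho-\tau/\rho-H)^2\mathbf 1_E\big]\le\cR/\rho^2+\E H^2+o(1).
\end{equation}
Lemmas~\ref{lem:bayes} and~\ref{lem:airy} now give $\liminf\cR/\rho^2\ge2(1/x_0-u_0^2)=-2t_0$. Let $t_0\downarrow-\kappa_D$.

\paragraph{Step 4: part (c).} With fixed counts, the $\chi_w$ are not random. From any subsequence, pass to a further one on which $\chi_w\to\chi_w^*\in[0,\infty]$. Put $\xi_w^*=(\min(\chi_w^*,R)-2\eta)_+$, so that eventually $\xi_w^*\le\xi_w$. In Step 1, use a single fair sign $\zeta$ and take
\[
\gamma_1(x)=\zeta(\xi_0^*-x)_+,\qquad\gamma_0(x)=-\zeta(\xi_1^*-x)_+ .
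\]
Under $\Prob'$ the data are independent of $\zeta$. Also $\tau/\rho=\vartheta_1-\vartheta_0+\zeta(\xi_0^*+\xi_1^*)$. By Lemma~\ref{lem:bayes} and \eqref{eq:post},
\[
\liminf\cR/\rho^2\ge\sum_w\frac1{1/M+\chi_w^*}+(\xi_0^*+\xi_1^*)^2 .
\]
Let $M,R\to\infty$ and $\eta\to0$. With $\chi=\chi_0^*+\chi_1^*$, the bound becomes
\[
1/\chi_0^*+1/\chi_1^*+\chi^2\ge4/\chi+\chi^2\ge3\cdot2^{2/3}.
\]

Finally, suppose that $\cR=O(\rho^2)$ and that the bias is negligible. The last display forces $\chi_0^*,\chi_1^*>0$. So $\xi^*:=\xi_0^*+\xi_1^*>0$ when $\eta$ is small. Apply \eqref{eq:multiplier} with $H=K\zeta$, for any $K>0$. The $\Prob'$-Bayes risk for $\tau/\rho+H$ is at least $(\xi^*+K)^2$. Hence $\liminf\cR/\rho^2\ge(\xi^*+K)^2-K^2$. This is unbounded in $K$, a contradiction. \qed

\end{document}
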